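\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gCov}{\operatorname{gCov}}
\newcommand{\one}{\mathbf{1}}

\title{The Information in an Arbitrary Kernel Matrix in High Dimension with Applications to the $K$-sample Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gini covariance test of Sang and Dang, like energy, kernel and graph-based tests, sees the data only through a matrix of pairwise dissimilarities. Such tests lose power in high dimension, and the usual remedies are to change the kernel or the statistic. We determine how much both remedies together can achieve. Let the kernel be any measurable function of two observations, and let the test be any rule of algebraic complexity $b$; the standard tests have $b=O(\log n)$. For every finite family of $K$-sample alternatives with bounded likelihood ratios, we prove that the kernel matrix is worth at most order $nb$ bits about each observation, and that some positive definite kernel attains this order. Consequently, an interaction among $r$ of $p$ variables, which is visible in the raw data with $O(\log p)$ observations, needs $p^{r/(r+1)+o(1)}$ observations under the best possible kernel. For $r=\lceil\log p\rceil$ the gap is between $O(\log^2p)$ and $p/\log p$. We also find the detection boundary of all kernel tests for sparse normal location shifts. When $n\le\sqrt p$, no kernel improves on the exponent attained by the Euclidean Gini covariance, whatever the sparsity.
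\end{abstract}

\tableofcontents

\section{Introduction}

Let $X$ be a random vector in $\R^p$ and let $Y$ be a class label which equals $k$ with probability $p_k$, $k=1,\dots,K$. Write $F_k$ for the law of $X$ given $Y=k$. For a dissimilarity $\kappa$, the Gini covariance is
\begin{equation}\label{gcov}
\gCov(X,Y;\kappa)=\E\kappa(X_1,X_2)-\sum_{k=1}^Kp_k\,\E\kappa(X_1^{(k)},X_2^{(k)}),
\end{equation}
where $X_1,X_2$ are independent copies of $X$ and $X_1^{(k)},X_2^{(k)}$ are independent draws from $F_k$. Dang \emph{et al.} \cite{Dang} introduced it for the Euclidean distance, and Zhang \emph{et al.} \cite{Zhang} for distances induced by positive definite kernels. Sang and Dang \cite{SD} proved a central limit theorem for the unbiased estimator $\gCov_n$ of the Euclidean version as $n,p\to\infty$, and used it to test
\[
\mathcal H_0:\ F_1=\dots=F_K.
\]
They proposed general kernels, in particular the neural tangent kernel, as a next step. In their voice data, they also found much stronger evidence against $\mathcal H_0$ after selecting variables by their marginal Gini correlations. This raises a basic question. Can a well-chosen kernel do the work of variable selection?

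The question is not special to (\ref{gcov}). DISCO \cite{RS}, the maximum mean discrepancy \cite{Gretton}, the interpoint distance tests of \cite{BG,Li}, and the rank and graph tests of \cite{CF,HHG} are all computed from a matrix $(\kappa(X_i,X_l))_{i,l\le n}$. Ramdas \emph{et al.} \cite{Ramdas}, Zhu and Shao \cite{ZS}, Chakraborty and Zhang \cite{CZ}, and Yan and Zhang \cite{YZ} have shown how energy and kernel statistics lose power as $p$ grows. Each of these results concerns one type of statistic and a particular class of kernels. Power against some alternatives can be recovered by changing the distance \cite{CZ,ZS} or by reading the same distances differently \cite{BG,Chen,CF}, and new distances continue to be proposed \cite{HJ}.

Two other kinds of lower bound each remove one of these restrictions. The theorem of Bubeck and Ganguly \cite{Bub} controls every function of the off-diagonal Gram matrix, but only for the linear kernel. Dimension bounds in learning theory \cite{BES,KMS} hold for every kernel, but only for rules that are linear in the feature space. We know of no earlier result that covers both arbitrary kernels and general ways of using their matrices.

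The closest tools come from inference under communication constraints, where each observation is reduced to a few bits. Shamir \cite{Shamir}, Braverman \emph{et al.} \cite{Brav}, and Dagan and Shamir \cite{DS} obtained lower bounds for finding a biased coordinate or a correlated set of coordinates. Acharya, Canonne and Tyagi \cite{ACT} expressed such bounds through the contraction of the chi-squared divergence. These arguments use the fact that different parties hold disjoint parts of the sample. Feldman and Ghazi \cite{FG} allowed queries on tuples and considered a bounded likelihood ratio condition like ours, but their queries use fresh tuples. In a kernel matrix the pairs overlap. Every observation meets every other one, and the observations are dependent given the matrix.

The first objective of this paper is a power inequality that handles this overlap. The second is to show that the inequality describes the best possible kernel for the $K$-sample problem. The main conclusions are the following.
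\begin{itemize}
\item \emph{A bound for all kernels.} The power of a kernel test of complexity $b$ is bounded in terms of what $O(nb)$ bits can retain about a single observation. The kernel need not be smooth, invariant, symmetric or positive definite.
\item \emph{A converse.} Some positive definite kernel delivers any prescribed summary of that length.
\item \emph{Detection boundaries.} For interactions and for sparse shifts, we obtain the sample size exponents of the best kernel. They show that no fixed kernel can replace variable selection.
\end{itemize}

We use $C,c$ for positive constants whose values may vary, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the natural logarithm. For measures, $P\le L\nu$ means $P(A)\le L\nu(A)$ for all $A$. Class sizes $n_1,\dots,n_K$ and labels are regarded as fixed, and $n=\sum_kn_k$.

Section \ref{sec:main} defines kernel tests and states the inequality and its converse. Section \ref{sec:ex} gives the detection boundaries. Section \ref{sec:con} discusses limitations and open questions. The proofs are in the Appendix.

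\section{Inference from a kernel matrix in high dimension}\label{sec:main}

\subsection{Kernel tests}

The observations take values in a measurable space $\cX$. By a kernel we mean any measurable map $\kappa:\cX\times\cX\to\R^d$. Taking $d>1$ allows several real kernels to be used together. The kernel matrix, including its diagonal, is
\[
M=\big(\kappa(X_i,X_l)\big)_{i,l\le n}\in\R^{dn^2}.
\]
One real number can encode a whole point of $\R^p$, so no lower bound is possible without some condition on how $M$ is read. We use the following one.

\begin{definition}
Let $b\ge1$ be an integer. A map $\psi:\R^{dn^2}\to\{0,1\}$ has \emph{complexity $b$} if it is determined by the signs (negative, zero or positive) of at most $2^b$ real polynomials, each of degree at most $2^b$. A \emph{$(d,b)$-kernel test} rejects when $\psi(M)=1$. Both $\kappa$ and $\psi$ may depend on $n$, $p$, the labels, the family of alternatives, and auxiliary randomness independent of the observations.
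\end{definition}

\begin{remark}\label{rem:class}
The class is large. With $d=1$ and any dissimilarity, it contains the following tests.
\begin{enumerate}
\item The studentized Gini test of \cite{SD}, with $b=1$. Indeed, $\gCov_n$ is linear in $M$ and its variance estimator is quadratic.
\item The Gini, energy and maximum mean discrepancy tests calibrated by $R$ random permutations, with $b=O(\log(R+1))$.
\item Every test that uses only the ranks of the dissimilarities, with $b=O(\log n)$. Nearest neighbour and minimum spanning tree tests are examples.
\item Every test that uses the entries after rounding to a fixed grid of $G$ values, with $b=O(\log(nG))$. This includes any program, of any running time, whose only data input is $M$ in double precision.
\end{enumerate}
\end{remark}

\subsection{The power inequality}

A \emph{$B$-bit summary} is a measurable map $Q$ on $\cX$ with at most $2^B$ values. If $P'=fP$ is a probability measure, the chi-squared divergence between the laws of $Q$ under $P'$ and under $P$ is
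\[
\chi^2_Q(P'\,|\,P)=\E_P\big[\{\E_P(f-1\mid Q)\}^2\big].
\]
We work under the following conditions.
\begin{description}
\item[C1.] The observations $X_1,\dots,X_n$ are independent. Their laws are $P_i$ under a reference hypothesis and $P_{i,\theta}=f_{i,\theta}P_i$ under the alternative $\theta$. Here $\theta$ ranges over a finite set $\Theta$.
\item[C2.] There are $L\ge1$ and a probability measure $\nu$ such that $f_{i,\theta}\le L$, $P_i\le L\nu$ and $P_{i,\theta}\le L\nu$ for all $i$ and $\theta$.
\item[C3.] $n\ge4$ and $b\ge4\log_2(2Ldn)$.
\end{description}
If all $P_i$ are equal, C2 only says that $f_{i,\theta}\le L$. The bound on $b$ in C3 can always be met by increasing $b$. We write $\E_0$ and $\E_\theta$ for expectations under the two hypotheses. For a prior $\pi$ on $\Theta$, let
\[
I_i(B)=\sup_Q\sum_{\theta}\pi_\theta\,\chi_Q^2(P_{i,\theta}\,|\,P_i),
\]
where the supremum is over $B$-bit summaries. This quantity involves one observation and no kernel.

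\begin{theorem}\label{thm:main}
Assume C1--C3. For every kernel $\kappa$ with values in $\R^d$, all maps $\psi_\theta$ of complexity $b$, and every prior $\pi$,
\begin{equation}\label{main}
\sum_\theta\pi_\theta\,\big|\E_\theta\psi_\theta(M)-\E_0\psi_\theta(M)\big|
\le2\Big\{\sum_{i=1}^nI_i(110\,Ldnb)\Big\}^{1/2}+2^{-b}.
\end{equation}
\end{theorem}

The decision rule in (\ref{main}) may depend on $\theta$. Thus the information lost in forming $M$ cannot be recovered even by someone who is then told the alternative. Each observation may have its own law, so the number of classes and their imbalance are unrestricted. Randomized tests are covered by conditioning on the auxiliary randomness.

\begin{remark}
Given the other observations, $X_i$ enters $M$ through only $O(dn)$ numbers. Two obstacles separate this fact from (\ref{main}).

First, the other observations together may identify $\theta$, so these numbers are not a summary chosen in ignorance of $\theta$. We generate them for all $\theta$ from one pool of $O(Ln)$ points by rejection sampling. Letting one random sample serve many indices resembles an argument of Katz and Trevisan \cite{KT} for locally decodable codes.

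Second, replacing the observations one at a time gives $\sum_iI_i^{1/2}$, which can be too large by a factor $\sqrt n$. We remove this factor by taking two copies of every observation and averaging the test over all $2^n$ choices. This damps the higher Hoeffding components and only doubles the number of kernel values.
\end{remark}

\subsection{The best kernel for the $K$-sample problem}

Let class 1 be a largest class. Suppose that under $\theta\in\Theta$ it has law $P$, while class $k\ge2$ has law $F_{k,\theta}\le LP$. Under the reference hypothesis all classes have law $P$. Define
\begin{equation}\label{J}
\cJ(B)=\sup\ \min_{\theta\in\Theta}\ \E\sum_{k=2}^Kn_k\,\chi_Q^2(F_{k,\theta}\,|\,P).
\end{equation}
The supremum is over all finitely supported distributions of a random $B$-bit summary $Q$, and the expectation is over $Q$.

\begin{theorem}\label{thm:K}
Assume this setting and C3.
\begin{enumerate}
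\item[(i)] Every $(d,b)$-kernel test satisfies
\[
\min_\theta\E_\theta\psi(M)\le\E_0\psi(M)+2\big\{K\,\cJ(110\,Ldnb)\big\}^{1/2}+2^{-b}.
\]
\item[(ii)] Let $P$ be nonatomic and $0<\alpha<1$. There is a $(d,b)$-kernel test, whose $d$ real kernels are positive definite, which has level $\alpha$ under every distribution in $\mathcal H_0$ and satisfies
\[
\min_\theta\E_\theta\psi(M)\ge1-2^{-n}-\frac{C\,KL\log(eK|\Theta|/\alpha)}{\cJ(dnb/49)}.
\]
The constant $C$ is absolute.
\end{enumerate}
\end{theorem}

As usual, a positive definite kernel is an inner product of feature maps. For bounded $K$ and $L$, both parts involve $\cJ$ at a constant multiple of $dnb$. The remaining factor $\log|\Theta|$ pays for a search over the alternatives.

\section{Detection boundaries}\label{sec:ex}

In this section $p\to\infty$, $K$ is fixed, $n\ge4$, and $b\ge4\log_2(4Kdnp)$. When $n\le p$, the tests of Remark \ref{rem:class} with polynomially bounded $R$ and $G$ are covered by $d=1$ and $b\asymp\log p$.

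We call kernel tests \emph{powerless} if every sequence of $(d,b)$-kernel tests has $\min_\theta\E_\theta\psi\le\E_0\psi+o(1)$. We say that a \emph{consistent} kernel test exists if, for each $\alpha\in(0,1)$, some such sequence has $\E_0\psi\le\alpha+o(1)$ and $\min_\theta\E_\theta\psi\to1$.

\subsection{Interactions}

\begin{description}
\item[Example 1.] Let $P$ be a nonatomic product measure on $\R^p$. Let $h_j(x_j)\in\{-1,1\}$ have mean zero under $P$, and put $h_S(x)=\prod_{j\in S}h_j(x_j)$. For an unknown set $S$ of $r$ variables,
\[
F_{k,S}=(1+\varepsilon_kh_S)P,\qquad\varepsilon_1=0,\quad|\varepsilon_k|\le1.
\]
Class 1 is a largest class, and the signal strength is $\lambda=\sum_kn_k\varepsilon_k^2$.
\end{description}

For $r=1$ one marginal distribution differs between classes. For $r=2$ the association of one pair of variables differs. In the raw data, a scan over $S$ is consistent once $\lambda/(r\log p)\to\infty$, by Lemma \ref{lem:scan}.

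\begin{theorem}\label{thm:int}
In Example 1 the following statements hold.
\begin{enumerate}
\item[(i)] Let $r$ be fixed and $dnb\le p$. Kernel tests are powerless if $\lambda(dnb/p)^r\to0$. A consistent kernel test exists if $\lambda(dnb/p)^r/\log p\to\infty$.
\item[(ii)] Let $r=\lceil\log p\rceil$ and $\lambda/\log^2p\to\infty$. There are absolute constants $c,C$ such that kernel tests are powerless if $dnb\le cp$, and a consistent kernel test exists if $dnb\ge Cp$.
\item[(iii)] Let $r$ be fixed. Replace the density of class $k$ by $\prod_{m=1}^s(1+\varepsilon_kh_{S_m})$, where $S_1,\dots,S_s$ are unknown disjoint $r$-sets and $s\le p/(2r)$. Kernel tests are powerless if $s^2\lambda(dnb/p)^r\to0$.
\end{enumerate}
\end{theorem}

Take $d=1$, $b\asymp\log p$ and fixed effects, not all zero. For balanced classes, part (i) places the boundary at $n=p^{r/(r+1)}$, up to logarithmic factors. For two unbalanced classes it is $n_2n_1^r=p^r$, again up to such factors. A large reference class therefore helps the best kernel, because it supplies more points with which each minority observation can be compared.

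Part (iii) shows that the difficulty is not confined to sparse alternatives. With $s\asymp p$ and $\varepsilon_k\ne0$, the laws of classes 1 and $k$ become nearly singular. For $r\ge3$, every kernel still needs at least $p^{(r-2)/(r+1)-o(1)}$ observations.

\subsection{Location shifts and optimality of the Gini covariance}

\begin{description}
\item[Example 2.] Let $K=2$, $n_1=n_2$ and $n\le p$. Let $F_1=\mathcal N_p(0,I)$ and $F_2=\mathcal N_p(\mu,I)$. The unknown $\mu$ has $s\le p/2$ nonzero entries, each equal to $\pm\varepsilon$, where $0<\varepsilon\le1$. Put $\rho^2=\|\mu\|^2=s\varepsilon^2$. The reference hypothesis is $\mu=0$.
\end{description}

Here the likelihood ratios are unbounded and $\rho$ may diverge. Theorem \ref{thm:main} can nevertheless be applied along a chain of intermediate hypotheses.

\begin{theorem}\label{thm:shift}
In Example 2, suppose that $db=p^{o(1)}$. Fix $\delta>0$ and put
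\[
\rho_*^2=\min\Big\{\frac{\sqrt p}{n},\ \max\Big(\frac sn,\frac p{n^2}\Big)\Big\}.
\]
Kernel tests are powerless if $\rho^2\le p^{-\delta}\rho_*^2$, and a consistent kernel test exists if $\rho^2\ge p^{\delta}\rho_*^2$. If $\rho^2\ge p^\delta\sqrt p/n$, both error probabilities tend to zero for the test that rejects when the Euclidean $\gCov_n$ exceeds $(\log p)/n$.
\end{theorem}

For raw data the minimax rate for $\rho^2$ over $s$-sparse shifts is $\min(s,\sqrt p)/n$, up to logarithms \cite{CCT}. The term $p/n^2$ is the cost of using a kernel matrix. When $n\le\sqrt p$, we have $\rho_*^2=\sqrt p/n$ for every $s$. In that range the statistic studied in \cite{SD} has the optimal exponent among all kernel tests, including those designed for the true sparsity. Table \ref{tab} summarizes the two examples.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc}\hline\hline
Difference between classes & Raw data (sufficient) & Best kernel\\\hline
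one marginal distribution & $O(\log p)$ & $p^{1/2+o(1)}$\\
shifts in $s\le\sqrt p$ variables & $O(\log p)$ & $p^{1/2+o(1)}/s$\\
association of one pair & $O(\log p)$ & $p^{2/3+o(1)}$\\
interaction of fixed order $r$ & $O(\log p)$ & $p^{r/(r+1)+o(1)}$\\
interaction of order $\lceil\log p\rceil$ & $O(\log^2p)$ & $\asymp p/\log p$\\\hline\hline
\end{tabular}
\caption{Sample sizes for balanced classes and fixed effects, with $d=1$ and $b\asymp\log p$.}\label{tab}
\end{table}

\section{Conclusions and future work}\label{sec:con}

We have shown that the best kernel matrix acts as a summary of order $nb$ bits per observation. When $p$ is much larger than $nb$, such a summary can miss differences that are easy to find in the raw data. This applies to the kernel Gini covariance with any fixed kernel, including the neural tangent kernel, and to the other tests of Remark \ref{rem:class}. Combining a polylogarithmic number of kernels does not change the exponents.

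The bounds do not obstruct marginal Gini screening, which uses $p$ kernels, or kernels trained on the raw observations \cite{Liu}. Our results thus give a reason for using such methods. The kernel in Theorem \ref{thm:K}(ii) serves to establish sharpness and is not proposed for practice. We leave three questions open.
\begin{itemize}
\item Theorem \ref{thm:int}(i) leaves a factor $\log p$ between its two conditions, and we have no matching upper bound for part (iii).
\item Kernels might be chosen in several rounds, each depending on the matrices seen so far. Our proof does not cover this form of adaptation.
\item Unbounded likelihood ratios were treated here by chains of intermediate hypotheses. A general characterization without C2 would be useful.
\end{itemize}

\section{Appendix}

\subsection{Lemmas}

The first three lemmas are used for Theorem \ref{thm:main}. The last two are used to construct tests.

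\begin{lemma}\label{lem:double}
Let $F$ be square integrable under $R_1\otimes\dots\otimes R_n$. Let $Y_l^0,Y_l^1\sim R_l$, $l\le n$, be independent, and put
\[
g_i(x)=2^{-n}\sum_{\sigma\in\{0,1\}^n}F(Y_1^{\sigma_1},\dots,Y_{i-1}^{\sigma_{i-1}},x,Y_{i+1}^{\sigma_{i+1}},\dots,Y_n^{\sigma_n}).
\]
Then $\sum_{i=1}^n\E\Var_{R_i}(g_i)\le\Var F$, where $\Var_{R_i}$ is the variance in $x\sim R_i$.
\end{lemma}

\begin{proof}
Let $F=\sum_{A\subset\{1,\dots,n\}}F_A$ be the Hoeffding decomposition. Then
\[
g_i(x)-\int g_i\,dR_i=\sum_{A\ni i}2^{1-|A|}\sum_{\sigma\in\{0,1\}^{A\setminus\{i\}}}F_A\big(x,(Y_l^{\sigma_l})_{l\in A\setminus\{i\}}\big).
\]
Two different terms involve different sets of independent variables, and each term has mean zero in each of its variables. The terms are therefore orthogonal, and
\[
\E\Var_{R_i}(g_i)=\sum_{A\ni i}2^{1-|A|}\,\E F_A^2.
\]
Sum over $i$ and use $m2^{1-m}\le1$ for integers $m\ge1$.
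\end{proof}

\begin{lemma}\label{lem:pool}
Let $R_{l,\theta}\le L\nu$ be probability measures, $l\le n$, $\theta\in\Theta$, and let $N=\lceil4Ln\rceil$. On one probability space there are points $Z_1,\dots,Z_N$, variables $Y_{l,\theta}^0,Y_{l,\theta}^1$ and events $A_\theta$ with the following properties for each $\theta$.
\begin{enumerate}
\item The $2n$ variables $Y_{l,\theta}^0,Y_{l,\theta}^1$ are independent, with laws $R_{l,\theta}$.
\item The event $A_\theta$ is independent of these variables and has probability at least $1/2$.
\item On $A_\theta$, all these variables belong to $\{Z_1,\dots,Z_N\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent sequences $Z_m\sim\nu$ and $U_m\sim\mathrm{Unif}(0,1)$, $m\ge1$. For each $\theta$, read the same sequences from the beginning and generate the $2n$ variables in turn. When the current target is $R$, accept $Z_m$ if $LU_m\le(dR/d\nu)(Z_m)$, and then pass to the next target.

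For one target, the probability that the waiting time is $m$ and the accepted point lies in a set $A$ is $(1-1/L)^{m-1}R(A)/L$. Successive stages are independent. Hence the accepted points have the required laws and are independent of all waiting times. Let $A_\theta$ be the event that the total waiting time is at most $N$. That total has mean $2Ln$, so Markov's inequality completes the proof.
\end{proof}

We use a consequence of Warren's theorem \cite{Warren}; see Goldberg and Jerrum \cite{GJ}. If $m\ge D$, then $m$ real polynomials of degree at most $\Delta\ge1$ in $D$ variables have at most $(8e\Delta m/D)^D$ sign patterns in $\{-,0,+\}^m$. In particular, the bound $(8e\Delta m)^D$ holds for every $m\ge1$. The next proof combines it with the packing argument of Dudley \cite{Dudley}.

\begin{lemma}\label{lem:cover}
Let $v:\cX\to\R^D$ be measurable and let $\omega$ be a probability measure on a finite set $T$. Suppose that, for each $\tau\in T$, the value $H(x,\tau)\in\{0,1\}$ is determined by the signs of at most $2^b$ polynomials in $v(x)$ of degree at most $2^b$. For $0<\eta<1$, there is a measurable partition of $\cX$ into at most $(32e\,4^bD/\eta)^{2D}$ cells such that
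\[
\varrho(x,x'):=\omega\{\tau:H(x,\tau)\ne H(x',\tau)\}\le2\eta
\]
whenever $x$ and $x'$ lie in the same cell.
\end{lemma}

\begin{proof}
Choose a maximal set $x_1,\dots,x_R$ with pairwise $\varrho$-distances greater than $\eta$. It is finite because $T$ is finite. Assign each $x$ to the first of these points within distance $\eta$. This gives measurable cells of diameter at most $2\eta$.

To bound $R$, assume $R\ge2$. Draw $m=\lceil2\eta^{-1}\log R\rceil\le4\eta^{-1}\log R$ independent points from $\omega$. The probability that two of the functions $H(x_a,\cdot)$ agree at all these points is at most $R^2e^{-\eta m}/2<1$. Some $m$ points therefore distinguish all $R$ functions, and the sign pattern bound gives $R\le(8e\,4^bm)^D$. With $y=D^{-1}\log R$, we get
\[
y\le\log(32e\,4^bD/\eta)+\log y.
\]
The claim follows from $\log y\le y/2$.
\end{proof}

The next construction uses a Reed--Solomon code.

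\begin{lemma}\label{lem:code}
Assume C3. Let $\mathcal P$ be a finite family of nonatomic laws, and let $Q_1,\dots,Q_n$ be $(dnb/49)$-bit summaries. There are a measurable map $u:\cX\to\{1,\dots,n\}$ and $d$ positive definite kernels with the following properties.
\begin{enumerate}
\item Under each law in $\mathcal P$, $u(X)$ is uniform and independent of $(Q_1(X),\dots,Q_n(X))$.
\item Let $\mathcal D$ be the event that $u(X_1),\dots,u(X_n)$ take more than $n/4$ distinct values. For independent observations with laws in $\mathcal P$, it has probability at least $1-2^{-n}$.
\item Put $Q^*(x)=(u(x),Q_{u(x)}(x))$. For every $\{0,1\}$-valued function $\Psi$, the rule $\one_{\mathcal D}\Psi(Q^*(X_1),\dots,Q^*(X_n))$ is a $(d,b)$-kernel test based on these kernels.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lyapunov's convexity theorem, given finitely many nonatomic finite measures, any measurable set can be split into $n$ parts of equal mass under each of them \cite{DWW}. Split every cell of $(Q_1,\dots,Q_n)$ in this way, and let $u$ number the parts. This proves the first claim. There are at most $2^n$ sets of at most $n/4$ values, and each contains all $u(X_i)$ with probability at most $4^{-n}$. This proves the second.

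Put $q=2^{\lfloor b/4\rfloor}$ and $m=\lfloor n/4\rfloor$. By C3, $q\ge n$. Identify the field with $q$ elements, as a set, with $\{0,\dots,q-1\}$, and choose distinct elements $z_1,\dots,z_n$. Since $dm\lfloor b/4\rfloor\ge dnb/49$, the values of each $Q_a$ can be encoded by $d$ polynomials of degree less than $m$ over this field. We construct one kernel for each of the $d$ polynomials. Write $W_x$ for the corresponding polynomial of $Q_{u(x)}(x)$.

The feature space has a copy of $\R^2$ for each unordered pair $\{a,a'\}$ of distinct values of $u$, and a copy of $\R$ for each single value. Suppose that $u(x)=a$. In block $\{a,a'\}$, set
\[
\phi(x)=(W_x(z_{a'}),1)\ \text{ if }a<a',\qquad\phi(x)=(q,W_x(z_{a'}))\ \text{ if }a>a'.
\]
Choose the coordinate in block $\{a\}$ to be nonnegative and such that $\|\phi(x)\|^2=2nq^2+a$. Set all remaining blocks to zero, and let $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$.

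The diagonal value $\kappa(x,x)$ determines $u(x)$. If $u(x)=a<a'=u(y)$, then
\[
\kappa(x,y)=q\,W_x(z_{a'})+W_y(z_a)\in\{0,\dots,q^2-1\},
\]
which determines both evaluations. On $\mathcal D$ we thus know each $W_{X_i}$ at $m$ distinct points, and hence we know $W_{X_i}$. All of this only requires comparing the $dn^2$ entries with at most $q^2$ constants each. Finally, $dn^2q^2\le2^b$ by C3.
\end{proof}

\begin{lemma}\label{lem:scan}
Let class 1 be a largest class, and let $w_1,\dots,w_H$ be measurable functions with $|w_h|\le L$. Put $t=\log(eKH/\alpha)$. There is a test based on the values $w_h(X_i)$ which has level $\alpha$ throughout $\mathcal H_0$ and has the following property. If, for some $h$ and $k$,
\[
\Delta=\E_{F_k}w_h-\E_{F_1}w_h>0,\qquad v\ge\max(\E_{F_k}w_h^2,\ \E_{F_1}w_h^2,\ L\Delta),
\]
then its power is at least $1-136\,vt/(n_k\Delta^2)$.
\end{lemma}

\begin{proof}
Fix $h$ and $k\ge2$. Let $\bar w_1,\bar w_k$ be the class means of $w_h$. Let $\bar w$ and $\hat v$ be the means of $w_h$ and $w_h^2$ over the two classes together. Reject if, for some $h$ and $k$,
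\[
\bar w_k-\bar w>\sqrt{2\hat vt/n_k}+4Lt/(3n_k).
\]
Under $\mathcal H_0$, given the pooled values, class $k$ is a sample without replacement. Bernstein's inequality applies to such samples \cite[Theorem 4]{Hoeff}. Each event above thus has probability at most $e^{-t}$, which proves the level.

For the power, assume $136vt<n_k\Delta^2$, as otherwise there is nothing to prove. Then $4Lt/(3n_k)<\Delta/8$. By Chebyshev's inequality, $\bar w_k-\bar w_1\ge\Delta/2$ except with probability $8v/(n_k\Delta^2)$. This implies $\bar w_k-\bar w\ge\Delta/4$, because $n_1\ge n_k$. By Markov's inequality, $\sqrt{2\hat vt/n_k}<\Delta/8$ except with probability $128vt/(n_k\Delta^2)$. Adding the two probabilities proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $B=110Ldnb$ and $\varphi_{i,\theta}=f_{i,\theta}-1$. Then $|\varphi_{i,\theta}|\le L$ and $\int\varphi_{i,\theta}\,dP_i=0$. Regard $F_\theta=\psi_\theta(M)$ as a function of the $n$ observations. Let $\beta_\theta(t)$ be its expectation when they have the laws
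\[
R_{i,\theta}=(1-t)P_i+tP_{i,\theta},\qquad0\le t\le1.
\]
The function $\beta_\theta$ is a polynomial. We fix $t\in(0,1)$ and bound its derivative.

\medskip\noindent\emph{Step 1: a common pool.}
Apply Lemma \ref{lem:pool} to the laws $R_{l,\theta}$. Let $F_{\theta}^{i,\sigma}(x)$ be $F_\theta$ evaluated at $x$ in position $i$ and at $Y_{l,\theta}^{\sigma_l}$ in each position $l\ne i$. Put
\[
g_{i,\theta}=2^{-n}\sum_\sigma F_\theta^{i,\sigma},\qquad G_{i,\theta}=\one_{A_\theta}\,g_{i,\theta}.
\]
For each $\sigma$, the points in positions $l\ne i$ have the law $\bigotimes_{l\ne i}R_{l,\theta}$. The product rule therefore gives $\beta_\theta'(t)=\sum_i\E\int g_{i,\theta}\varphi_{i,\theta}\,dP_i$. By the second property in Lemma \ref{lem:pool},
\begin{equation}\label{deriv}
|\beta'_\theta(t)|\le2\sum_{i=1}^n\E\Big|\int G_{i,\theta}\,\varphi_{i,\theta}\,dP_i\Big|.
\end{equation}
Since $R_{i,\theta}\ge(1-t)P_i$, we have $\Var_{P_i}g\le(1-t)^{-1}\Var_{R_{i,\theta}}g$ for every $g$. Lemma \ref{lem:double} and $\Var F_\theta\le1/4$ now give
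\begin{equation}\label{var}
\sum_{i=1}^n\E\Var_{P_i}(G_{i,\theta})\le\frac1{4(1-t)}\qquad\text{for every }\theta.
\end{equation}

\medskip\noindent\emph{Step 2: one summary for all alternatives.}
Fix $i$ and a realization of all the variables in Lemma \ref{lem:pool}. Let
\[
v(x)=\big(\kappa(x,x),\ (\kappa(x,Z_m),\kappa(Z_m,x))_{m\le N}\big)\in\R^D,\qquad D=d(2N+1)\le11Ldn.
\]
If $A_\theta$ occurs, each entry of the matrix used in $F_\theta^{i,\sigma}(x)$ is either a constant or a coordinate of $v(x)$. So Lemma \ref{lem:cover} applies to
\[
H(x,(\theta,\sigma))=\one_{A_\theta}F_\theta^{i,\sigma}(x),
\]
with $\theta\sim\pi$, with $\sigma$ uniform and independent of $\theta$, and with $\eta=2^{-b}/(4Ln)$. Condition C3 gives $b\ge12$ and $(Ldn)^2\le2^b$. Hence
\[
32e\,4^bD/\eta\le1408e\,(Ldn)^2\,8^b\le2^{5b}.
\]
The partition has at most $2^{10Db}\le2^B$ cells, and so it defines a $B$-bit summary $Q$. This summary is the same for all $\theta$.

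If $x,x'$ lie in one cell, then $\sum_\theta\pi_\theta|G_{i,\theta}(x)-G_{i,\theta}(x')|\le2\eta$. Write $\Pi$ for conditional expectation given $Q$ under $P_i$. It follows that
\[
\sum_\theta\pi_\theta\int|G_{i,\theta}-\Pi G_{i,\theta}|\,dP_i\le2\eta.
\]
Also $\Pi\varphi_{i,\theta}$ has mean zero, so
\[
\Big|\int(\Pi G_{i,\theta})\varphi_{i,\theta}\,dP_i\Big|
=\Big|\int G_{i,\theta}\,\Pi\varphi_{i,\theta}\,dP_i\Big|
\le\big\{\Var_{P_i}(G_{i,\theta})\,\chi_Q^2(P_{i,\theta}\,|\,P_i)\big\}^{1/2}.
\]
Combining these bounds and applying the Cauchy--Schwarz inequality in $\theta$, we obtain
\begin{equation}\label{one}
\sum_\theta\pi_\theta\Big|\int G_{i,\theta}\,\varphi_{i,\theta}\,dP_i\Big|
\le\Big\{I_i(B)\sum_\theta\pi_\theta\Var_{P_i}(G_{i,\theta})\Big\}^{1/2}+2L\eta.
\end{equation}

\medskip\noindent\emph{Step 3: summation.}
Inequality (\ref{one}) holds for every realization and does not involve $Q$. Take expectations, use Jensen's inequality, and apply the Cauchy--Schwarz inequality in $i$. By (\ref{deriv}) and (\ref{var}),
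\[
\sum_\theta\pi_\theta|\beta'_\theta(t)|\le(1-t)^{-1/2}\Big\{\sum_{i=1}^nI_i(B)\Big\}^{1/2}+4Ln\eta.
\]
Integration over $t\in(0,1)$ gives (\ref{main}).\qed

\subsection{Proof of Theorem \ref{thm:K}}

Write $J_Q(\theta)=\sum_{k\ge2}n_k\chi_Q^2(F_{k,\theta}\,|\,P)$. Then $0\le J_Q(\theta)\le nL$.

(i) Put $B=110Ldnb$. Apply the minimax theorem to the simplex of priors and the closed convex hull of the vectors $J_Q\in\R^\Theta$. It gives a prior $\pi$ with $\sum_\theta\pi_\theta J_Q(\theta)\le\cJ(B)$ for every $B$-bit summary $Q$. For this prior, the sum of $I_i(B)$ over any one class is at most $\cJ(B)$. Theorem \ref{thm:main} with $\nu=P$ proves the claim.

(ii) Put $J=\cJ(dnb/49)$. We may assume $J>16L\log|\Theta|$, since otherwise the asserted bound is trivial for large $C$. Choose a random summary with $\E J_Q(\theta)\ge J/2$ for all $\theta$, and draw independent copies $Q_1,\dots,Q_n$. By the multiplicative Chernoff bound,
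\[
\Pr\Big\{\frac1n\sum_{a=1}^nJ_{Q_a}(\theta)<J/4\Big\}\le e^{-J/(16L)}<|\Theta|^{-1}.
\]
We can therefore fix $Q_1,\dots,Q_n$ so that this average is at least $J/4$ for every $\theta$.

Apply Lemma \ref{lem:code} to $P$ and all $F_{k,\theta}$, which are nonatomic. By its first property, $J_{Q^*}(\theta)$ equals the average above. So for each $\theta$ there is a $k$ with $n_k\chi^2_{Q^*}(F_{k,\theta}\,|\,P)\ge J/(4K)$.

Now apply Lemma \ref{lem:scan} to the functions
\[
w_{k,\theta}=\E_P\big(dF_{k,\theta}/dP-1\mid Q^*\big),
\]
set to zero on cells of $P$-measure zero. There are at most $K|\Theta|$ of them, and they are bounded by $L$. Under $\theta$, the function $w_{k,\theta}$ has $\Delta=\chi^2_{Q^*}(F_{k,\theta}\,|\,P)$, and we may take $v=L\Delta$. The resulting test has power at least $1-544KLt/J$, where $t\le2\log(eK|\Theta|/\alpha)$. Multiplying it by $\one_{\mathcal D}$ makes it a $(d,b)$-kernel test. This does not increase the level and reduces the power by at most $2^{-n}$.\qed

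\subsection{Proof of Theorem \ref{thm:int}}

We first recall the standard derivation of the level-$r$ inequality. The $h_j(X_j)$ are independent random signs. By Bonami's inequality \cite[Theorem 9.21]{OD},
\[
\Big\|\sum_{|S|=r}a_Sh_S\Big\|_{L^q}\le q^{r/2}\Big(\sum_Sa_S^2\Big)^{1/2},\qquad q\ge2.
\]
Let $Q$ be a $B$-bit summary with $B\ge r$, and take $q=2B/r$. For a cell $A$ of positive probability, put $a_S=\E(h_S\mid A)$. H\"older's inequality gives
\[
\sum_Sa_S^2=\E\Big(\sum_Sa_Sh_S\Bigm|A\Big)\le P(A)^{-1/q}q^{r/2}\Big(\sum_Sa_S^2\Big)^{1/2}.
\]
Moreover, $\sum_AP(A)^{1-2/q}\le2^{2B/q}=2^r$. Using $\binom pr\ge(p/r)^r$, we conclude that
\begin{equation}\label{level}
\binom pr^{-1}\sum_{|S|=r}\E\big[\{\E(h_S\mid Q)\}^2\big]\le(4B/p)^r.
\end{equation}

For a lower bound on $\cJ$, take $Q=(h_j(x_j))_{j\in T}$, where $T$ is a uniform random set of $B$ variables. Then $J_Q(S)=\lambda\one\{S\subset T\}$. Together with (\ref{level}), this gives
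\begin{equation}\label{Jint}
\lambda\binom Br\Big/\binom pr\le\cJ(B)\le\lambda(4B/p)^r.
\end{equation}
The lower bound holds for integers $r\le B\le p$, and the upper bound for all $B\ge r$.

We use Theorem \ref{thm:K} with $L=2$ and $\log|\Theta|\le r\log p$. Part (i) follows from (\ref{Jint}), since $b\to\infty$ and $\binom Br/\binom pr\ge(B/(ep))^r$.

For part (ii), put $B=220dnb$, which exceeds $r$. If $dnb\le cp$ with $c$ small, then $4B/p\le e^{-2}$ and $\lambda\le n\le p$. Hence $\cJ(B)\le1/p$. If $dnb\ge49p$, then $\cJ(dnb/49)\ge\lambda$, and $\lambda/(r\log p)\to\infty$. Theorem \ref{thm:K} gives both assertions.

For part (iii), choose the sets one after another, uniformly among the unused variables, and insert the factors one at a time. At a given step, condition on the earlier sets and let $P_i$ be the current law of observation $i$. Let $\nu$ be the average of the $K$ current class laws. Then C2 holds with $L=2K$. At least $p/2$ variables are unused, and their signs are independent and symmetric under each $P_i$. The proof of (\ref{level}) therefore gives $\sum_iI_i(B)\le\lambda(8B/p)^r$, where now $B=220Kdnb$. By Theorem \ref{thm:main}, the average rejection probability changes over the $s$ steps by at most
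\[
2s\{\lambda(8B/p)^r\}^{1/2}+s2^{-b},
\]
which tends to zero.\qed

\subsection{Proof of Theorem \ref{thm:shift}}

\noindent\emph{Lower bound.}
Give $\mu$ a uniform random support and independent random signs. Since
\[
\rho_*^2=\max\big\{\min(s,\sqrt p)/n,\ \min(\sqrt p/n,\,p/n^2)\big\},
\]
there are two cases.

\medskip\noindent\underline{\textbf{Case 1}}: $\rho^2\le p^{-\delta}\min(s,\sqrt p)/n$. The usual second moment argument applies to the raw data. Let $\mu'$ be an independent copy of $\mu$. One plus the chi-squared divergence of the mixture from the reference law equals
\[
\E\exp(n_2\,\mu^T\mu')\le\Big[1+\frac sp\{\cosh(n_2\varepsilon^2)-1\}\Big]^s\le\exp(n^2\rho^4/p)\to1.
\]
The first inequality compares the hypergeometric overlap of the supports with a binomial variable \cite[Theorem 4]{Hoeff}. The second uses $n\varepsilon^2\le1$. So all tests are powerless.

\medskip\noindent\underline{\textbf{Case 2}}: $\rho^2\le p^{-\delta}\min(\sqrt p/n,\,p/n^2)$. Insert the nonzero coordinates of $\mu$ in successive groups of size $\lfloor\varepsilon^{-2}\rfloor$, the last group possibly smaller. There are at most $\min(s,2\rho^2+1)$ steps.

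Fix a step and condition on the current mean $m$ of class 2. The next increment $\xi$ has a nonrandom norm $\gamma\le\min(1,\rho)$. Its support is uniform among at least $p/2$ unused variables and its signs are independent, so
\begin{equation}\label{iso}
\E_\xi(z^T\xi)^2\le2\gamma^2\|z\|^2/p\qquad\text{for all }z\in\R^p.
\end{equation}
Let $P=\mathcal N_p(m,I)$ and $\Lambda=\exp(1/2+\sqrt{6\log p})$. Define
\[
\ell_\xi(x)=\exp\{\xi^T(x-m)-\gamma^2/2\},\qquad a=\E_P\min(\ell_\xi,\Lambda),\qquad f_\xi=\min(\ell_\xi,\Lambda)/a.
\]
Under $\ell_\xi P=\mathcal N_p(m+\xi,I)$, the event $\{\ell_\xi>\Lambda\}$ has probability at most $p^{-3}$. Hence $a\ge1-p^{-3}\ge1/2$, and $f_\xi P$ is within total variation distance $p^{-3}$ of $\mathcal N_p(m+\xi,I)$. Take $f_\xi P$ as the alternative law of class 2 and leave class 1 unchanged. Then C2 holds with $L=4\Lambda$ and $\nu$ the average of the two current laws. Condition C3 holds for large $p$.

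We now bound $I_i(B)$ for $i$ in class 2. For a function $w$ with $\E_\xi w(\xi)^2\le1$, put $G_w(x)=\E_\xi[w(\xi)\{f_\xi(x)-1\}]$. It has mean zero under $P$. For a unit vector $z$, we have $|z^T\nabla f_\xi|\le2\Lambda|z^T\xi|$ almost everywhere. By (\ref{iso}), $G_w$ is Lipschitz with constant $\sigma=2\Lambda\gamma\sqrt{2/p}$. Gaussian concentration \cite[Theorem 5.5]{BLM} gives $\E_Pe^{tG_w}\le e^{t^2\sigma^2/2}$. Jensen's inequality then yields
\[
\E_P(G_w\mid A)\le\sigma\{2\log(1/P(A))\}^{1/2}
\]
for every event $A$ of positive probability. Taking the supremum over $w$ shows that
\[
\E_\xi\big[\{\E_P(f_\xi-1\mid A)\}^2\big]\le2\sigma^2\log(1/P(A)).
\]
Average this over the cells of a $B$-bit summary, whose entropy is at most $B$. We get $I_i(B)\le16\Lambda^2\gamma^2B/p$.

In Theorem \ref{thm:main} we have $B=110Ldnb=np^{o(1)}$ and $\Lambda=p^{o(1)}$. One step therefore changes the average rejection probability by at most $p^{o(1)}n\gamma/\sqrt p+2^{-b}+np^{-3}$. The total over all steps is at most
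\[
p^{o(1)}\,\frac{n(\rho+\rho^2)}{\sqrt p}+\frac2p\le p^{-\delta/2+o(1)}+\frac2p\to0.
\]

\medskip\noindent\emph{The Euclidean Gini covariance.}
Let $U_1,U_2$ be the average distances between distinct observations within the two classes. Let $U_{12}$ be the average distance between classes, and $U$ the average over all pairs. The estimator of \cite{SD} is
\[
\gCov_n=U-\frac{n_1}nU_1-\frac{n_2}nU_2=\frac{n_1n_2}{n(n-1)}(2U_{12}-U_1-U_2).
\]
The last factor $n_1n_2/\{n(n-1)\}$ lies in $[1/4,1/3]$.

Write $\chi_k$ for a chi variable with $k$ degrees of freedom. A distance within a class has the law of $\sqrt2\chi_p$. A distance between classes has the law of $\sqrt2\chi_{p+2V}$, where $V$ is Poisson with mean $\rho^2/4$. We have $\E\chi_{k+2}-\E\chi_k=\E\chi_k/k\ge ck^{-1/2}$. By Jensen's inequality and $\rho^2\le p$,
\[
\E\gCov_n\ge c\,\E\frac V{\sqrt{p+2V}}=\frac{c\rho^2}4\,\E(p+2V+2)^{-1/2}\ge\frac{c'\rho^2}{\sqrt p}.
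\]

For the variance, let $Z\sim\mathcal N_p(0,I)$ with $p\ge3$. The same Poisson representation gives $\E\|x+Z\|^{-2}\le1/(p-2)$ for all $x$. The Hessian of the norm at $x\ne0$ has operator norm $1/\|x\|$ and squared Frobenius norm $(p-1)/\|x\|^2$. Thus the Hessian of $\zeta(x)=\E\|x+Z\|$ has operator norm at most $(p-2)^{-1/2}$.

Up to centering, the first-order Hoeffding components of $2U_{12}-U_1-U_2$ are $\pm(4/n)\{\zeta(X_i-\mu)-\zeta(X_i)\}$. The function in braces has Lipschitz constant at most $\rho(p-2)^{-1/2}$. By the Gaussian Poincar\'e inequality, its variance is at most $\rho^2/(p-2)$. Applying the same inequality in each argument shows that the second-order component of $\|X_i-X_l\|$ has variance at most $(p-1)\E\|X_i-X_l\|^{-2}\le1$. Consequently,
\[
\Var(\gCov_n)\le C\{\rho^2/(np)+n^{-2}\}.
\]
By Chebyshev's inequality, the threshold $(\log p)/n$ has size $O(\log^{-2}p)$ at $\mu=0$. Its power tends to one, uniformly in $\mu$, when $\rho^2\ge p^\delta\sqrt p/n$.

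\medskip\noindent\emph{The remaining upper bound.}
Suppose that $\rho^2\ge p^\delta\max(s/n,\,p/n^2)$. Put $B=\lfloor n/4\rfloor$ and $g=\lceil p^{1+\delta/4}/(sB)\rceil$. For large $p$ we have $B\le dnb/49$ and
\[
\frac{n\varepsilon^2}g\ge\frac12\min\Big(n\varepsilon^2,\ \frac{nB\rho^2}{p^{1+\delta/4}}\Big)\ge p^{\delta/2}.
\]
In particular $g\le n$. Draw $g$ independent uniform sets of $B$ variables. For any given $\mu$, they all miss its support with probability at most $(1-s/p)^{Bg}\le\exp(-p^{\delta/4})$.

Repeat these sets cyclically to form $T_1,\dots,T_n$. Apply Lemma \ref{lem:code} to the finitely many laws of Example 2, with $Q_a(x)=(\operatorname{sign}x_j)_{j\in T_a}$ and $\operatorname{sign}0=1$. Then apply Lemma \ref{lem:scan} to the $2p$ functions
\[
\pm\one\{j\in T_{u(x)}\}\operatorname{sign}x_j,\qquad j\le p,
\]
all of which are determined by $Q^*$.

If a variable $j$ in the support belongs to one of the sets, it belongs to a fraction $v\ge1/(2g)$ of $T_1,\dots,T_n$. One of its two functions has mean difference $\Delta=v\{2\Phi(\varepsilon)-1\}$, where $\Phi$ is the standard normal distribution function. This function has second moment $v$ in both classes, and $cv\varepsilon\le\Delta\le v$. The scan test then has power at least
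\[
1-\frac{Cg\log(p/\alpha)}{n\varepsilon^2}\to1.
\]
Multiplication by $\one_{\mathcal D}$ gives a kernel test of level $\alpha$. It costs at most $2^{-n}$ in power, which tends to zero because $n\ge n\varepsilon^2\ge p^\delta$.\qed

\end{document}
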